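# Least-Cost Coordination and Surplus Extraction with Contingent Renewal Supply Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract:** A high-tech manufacturer (OEM) can use the threat of non-renewal to make a supplier build non-verifiable capacity. For shifted exponential demand, Meijer, van Jaarsveld, de Kok and Tang showed that renewing only when all demand is met coordinates the supply chain but leaves part of the surplus to the supplier.

We find the cheapest coordinating contract among all history-dependent renewal rules and wholesale price schedules, for any given price range between unit cost and the retail price. We assume risk-neutral firms, an OEM who can commit, and observable demand with a continuous distribution and a unique first-best capacity. When generations are independent and identical, two prices suffice. With a single price, the optimal renewal rule strictly improves on the earlier one. With two prices, the OEM can extract the entire surplus if and only if the discount factor reaches an explicit threshold. For demand with an increasing failure rate this threshold is below 1/2, and no smaller constant works. The characterization of the cheapest contract extends to generation-dependent costs and correlated demand, under a growth condition.

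## 1 Introduction

This paper concerns an original equipment manufacturer (OEM) who buys a critical component from one supplier for each generation of a high-tech product. The supplier builds generation-specific capacity before demand is known, and the OEM cannot verify it. Shortages are so expensive that a penalty large enough to prevent them may be uncollectible.

Meijer et al. (2021) proposed using future business instead. The OEM pays a fixed wholesale price and keeps the supplier as long as he meets all demand. We call this the *no-shortage rule*. Their main result is that this rule coordinates the supply chain at a price below the retail price, but does not give the OEM the whole surplus. Three features of that result motivate our study.

1. **The renewal rule is fixed in advance.** It dismisses even a supplier who built the first-best capacity and was unlucky. This makes renewal less valuable to him.
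2. **The price never changes.** A supplier can keep or lose the business, but cannot earn better terms.
3. **Demand is shifted exponential and generation-independent.** Erlang demand is studied only numerically, and generation-dependent data are left open.

We remove all three restrictions. Firms are risk neutral, the OEM can commit, and prices lie between unit cost and the retail price. Demand is observable, with a continuous distribution and a unique first-best capacity. The only payments are wholesale prices for delivered units.

Our main result (Proposition 1) determines when coordination is possible and the least it can cost the OEM. The optimal contract dismisses the supplier only when a shortage reveals less than first-best capacity. It starts at an entry price and moves permanently to a higher price after he has served a sufficiently large demand.

With a single price, this contract is strictly cheaper than the no-shortage rule whenever that rule coordinates. For shifted exponential demand and large margins, if the no-shortage rule leaves a share $\sigma$ of the profit to suppliers, the optimal rule leaves the smaller share $-W(-\sigma/e)$, where $W$ is the Lambert function.

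With two prices, the OEM can capture the entire surplus exactly when the discount factor $\delta$ reaches an explicit threshold. Under the assumptions of Meijer et al., $\delta\ge0.41$ is enough. If $\delta\ge1/2$, both prices can be taken below their coordinating price.

Section 2 discusses related work and §3 treats one generation. Section 4 contains the main results, §5 covers generation-dependent and privately observed demand, and §6 concludes. The Appendix contains the proofs.

## 2 Literature Review

The closest work is Meijer et al. (2021), whose model we adopt and whose results we recall in §4.1. They choose a price for a given renewal rule. We optimize the rule and the price schedule together.

Taylor and Plambeck (2007a,b) study relational contracts for repeated capacity investment. In Taylor and Plambeck (2007b), orders serve to monitor capacity, and the buyer may order more than her demand for that purpose. The idea of judging a supplier's deliveries against an agreed capacity comes from this work. Their concern is which informal promises are self-enforcing. Ours is the least profit that a committed buyer must concede when wholesale prices are her only payments.

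Our contract also uses familiar ideas from agency theory. Dismissal disciplines an agent only if he has a rent to lose (Shapiro and Stiglitz 1984). Deferring rewards strengthens incentives (Lazear 1979; Ray 2002). Bounded rewards are best concentrated on the most informative outcomes (Innes 1990). Probation followed by permanent employment appears in the limited liability model of Fong and Li (2017). We do not claim these principles. Our contribution is the exact solution of the capacity problem, where the binding deviation can be a large one and first-order conditions do not suffice.

Finally, Tomlin (2003) coordinates capacity in one period through nonlinear quantity premiums. Our prices are linear within each generation, but the construction in §5.2 is a deferred version of his premium.

## 3 Contracting for one product generation

### 3.1 The centralized benchmark

Capacity costs $c>0$ per unit, production costs $k\ge0$ per unit, and the retail price is $r>k+c$. Unmet demand is lost and capacity has no salvage value. Write
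$$p=r-k,\qquad \gamma=p/c>1.$$

Demand $D\ge0$ has a continuous distribution function $F$ with $F(0)=0$, and $\bar F=1-F$. We assume throughout that $\bar F(x)=c/p$ has a unique solution $x^*$. Expected sales with capacity $x$ are $S(x)=\int_0^x\bar F(y)\,dy$.

We describe a wholesale price $w$ by the *margin* $m=w-k$. The supplier's expected profit in one generation is
$$\pi(x,m)=mS(x)-cx .$$
The centralized profit $\pi(x,p)$ is maximized at $x^*$, with value $\Pi^*>0$.

Demand is *shifted exponential* if $D=b+A$ with $b\ge0$ and $A\sim\mathrm{Exp}(\lambda)$. In that case
$$x^*=b+\frac{\ln\gamma}{\lambda},\qquad S(x^*)=b+\frac{1-1/\gamma}{\lambda},\qquad \Pi^*=\frac c\lambda\big((1+b\lambda)(\gamma-1)-\ln\gamma\big).\tag{1}$$

### 3.2 The decentralized supply chain: deterring underinvestment

A supplier who builds $x<x^*$ instead of $x^*$ gains $\pi(x,m)-\pi(x^*,m)$. The OEM notices only if $D>x$. The smallest loss upon detection that deters all such deviations is therefore
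$$B(m)=\max_{0\le x\le x^*}\frac{\pi(x,m)-\pi(x^*,m)}{\bar F(x)}.\tag{2}$$

**Lemma 1.** *On $[c,p]$, the function $B$ is continuous and nonincreasing, with $B(m)>0$ for $m<p$ and $B(p)=0$. For shifted exponential demand,*
$$B(m)=\frac{pe^{m/p-1}-m}{\lambda}.$$

We next ask how cheaply future business can provide this deterrent.

## 4 Renewal contracts for multiple generations

### 4.1 The class of contracts

Generations $t=1,2,\dots$ have the same costs and i.i.d. demands. All firms are risk neutral and discount by $\delta\in(0,1)$. Identical replacement suppliers are available. Each generation proceeds as follows.

1. The contract names a supplier and a margin $m_t$.
2. That supplier privately chooses a capacity $x_t\ge0$.
3. Demand $D_t$ is observed and the OEM orders it.
4. The supplier delivers $\min\{D_t,x_t\}$ and receives $k+m_t$ per unit.

A *contract* is any measurable rule for step 1, to which the OEM commits. It may depend on the whole public history, which consists of past demands, past deliveries and independent public lotteries. Margins must lie in a given range $[m_L,m_H]\subseteq[c,p]$.

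Each supplier chooses capacities as a function of the public history to maximize his net present value (NPV), and we select the equilibrium that the OEM prefers. Participation is automatic, since building nothing earns zero.

A contract *coordinates* if it has an equilibrium with $x_t=x^*$ almost surely for all $t$. Its *rent* is the total NPV of all suppliers, including replacements. Under a coordinating contract, the OEM earns $\Pi^*/(1-\delta)$ minus the rent.

Our benchmark is the following result of Meijer et al. (2021, Propositions 6 and 8–10). For shifted exponential demand, the no-shortage rule makes $x^*$ the supplier's optimal capacity at the margin
$$m^\delta=\frac{\delta c(1+b\lambda+\ln\gamma)+(1-\delta)p}{1+\delta b\lambda}=p-\frac{\delta\lambda\Pi^*}{1+\delta b\lambda}.\tag{3}$$
The rent is positive, and its share of the total profit tends to $(1-\delta)/(1+\delta b\lambda)$ as $\gamma\to\infty$.

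### 4.2 Supply chain coordination at least cost

The *target rule* renews the supplier if and only if he delivers at least $\min\{D_t,x^*\}$. A dismissed supplier never returns.

A *two-tier contract* combines this rule with an entry margin $m_0$ and a threshold $\theta\in[0,\infty]$. A new supplier is paid $m_0$. Once he is renewed after a generation with $D_t>\theta$, he is promoted and receives $m_H$ for as long as he stays. The target rule applies in both tiers.

**Proposition 1.** *Let $H=\pi(x^*,m_H)/(1-\delta)$. A coordinating contract with margins in $[m_L,m_H]$ exists if and only if $B(m_H)\le\delta H$. In that case, let*
$$m_0=\min\{m\in[m_L,m_H]:B(m)\le\delta H\}.$$
*The minimum rent over all coordinating contracts is*
$$U=\max\left\{\frac{\pi(x^*,m_0)}{1-\delta},\ \max_{0\le x\le x^*}\frac{\pi(x,m_0)}{1-\delta F(x)}\right\}.\tag{4}$$
*It is attained by the two-tier contract with entry margin $m_0$ and a threshold $\theta$ that solves*
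$$U=\pi(x^*,m_0)+\delta\big(F(\theta)U+\bar F(\theta)H\big).$$

The reasoning is as follows. No coordinating contract can promise a supplier more than $H$, so none can pay less than $m_0$ in any generation. Formula (4) is what a supplier could secure under the target rule if he were paid $m_0$ forever. Promotion makes $x^*$ optimal without adding to this amount, because it rewards the high demands that expose underinvestment.

The optimal contract needs no lottery, and in equilibrium the collaboration never ends. Under the no-shortage rule it lasts $\gamma$ generations on average.

### 4.3 A single wholesale price

Taking $m_L=m_H$ gives the OEM the same instruments as in Meijer et al. (2021). Below, $W$ is the principal branch of the Lambert function.

**Proposition 2.** *The equation*
$$B(m)=\frac{\delta}{1-\delta}\,\pi(x^*,m)\tag{5}$$
*has a unique solution $m^\circ\in(c,p)$.*

*(i) Some renewal rule coordinates at a constant margin $m\in[c,p]$ if and only if $m\ge m^\circ$. The target rule then does so. The least rent is $B(m^\circ)/\delta>0$.*

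*(ii) If the no-shortage rule coordinates at a margin $m\in[c,p]$, then $m>m^\circ$.*

*(iii) For shifted exponential demand,*
$$m^\circ=p\left(\frac{a_2}{a_1}-W\Big(-\frac{e^{a_2/a_1-1}}{a_1}\Big)\right),\qquad a_1=1+\frac{\delta\lambda S(x^*)}{1-\delta},\quad a_2=\frac{\delta\lambda x^*}{(1-\delta)\gamma}.$$

Thus the OEM gains by forgiving shortages that first-best capacity could not have prevented. This gain does not depend on tie-breaking: at any margin in $(m^\circ,p]$, the capacity $x^*$ is strictly optimal under the target rule.

We now consider the large margins typical of high-tech products.

**Proposition 3.** *Suppose that $D$ is unbounded, has finite mean $\mu$, and has a hazard rate that converges to $\eta\in[0,\infty]$. Let*
$$\sigma=\frac{1-\delta}{1-\delta+\delta\mu\eta},\qquad u=-W(-\sigma/e).$$
*As $p\to\infty$ with $F$, $c$ and $\delta$ fixed, the OEM's share of the profit under the best coordinating single-price contract tends to $1-u$.*

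For shifted exponential demand, $\sigma=(1-\delta)/(1+\delta b\lambda)$ is the suppliers' limiting share under the no-shortage rule. Since $u=\sigma e^{u-1}$, we have $\sigma/e<u<\sigma$. As $\delta\to1$, the optimal rule divides their share by a factor approaching $e$.

The tail of demand matters greatly. The OEM's share tends to one for truncated normal demand ($\eta=\infty$) and to zero for lognormal demand ($\eta=0$).

### 4.4 Extracting the entire surplus

By Proposition 2, a single price never gives the OEM the whole first-best profit. A second price can.

Recall that demand has an *increasing failure rate average* (IFRA) if $-\ln\bar F(x)/x$ is nondecreasing. This class contains all distributions with an increasing failure rate, including the shifted exponential and shifted Erlang distributions.

**Proposition 4.** *(i) The OEM can earn $\Pi^*/(1-\delta)$ with margins in $[c,m_H]$ if and only if*
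$$m_H\ge\hat m:=\frac{cx^*+\frac{1-\delta}{\delta}B(c)}{S(x^*)}.$$
*Such an $m_H\le p$ exists if and only if*
$$\delta\ge\delta^*:=\frac{B(c)}{B(c)+\Pi^*}.$$
*She can then use the two-tier contract with margins $c$ and $\hat m$ and with $\bar F(\theta)=c\,(x^*-S(x^*))/B(c)$.*

*(ii) For IFRA demand,*
$$\delta^*\le\delta_0(\gamma):=\frac{\gamma e^{1/\gamma-1}-1}{\gamma e^{1/\gamma-1}+\gamma-2-\ln\gamma},$$
*with equality for exponential demand with $b=0$. On $(1,\infty)$, the function $\delta_0$ decreases strictly from $1/2$ to $1/(1+e)$.*

*(iii) For shifted exponential demand and $\delta\ge1/2$, we have $\hat m<m^\delta$.*

Meijer et al. assume $\gamma>2$, and $\delta_0(2)\approx0.4098$. In their model, any $\delta\ge0.41$ therefore lets a renewal contract match their optimal penalty contract, with no penalty to collect. By part (iii), when $\delta\ge1/2$ even a promoted supplier is paid less than under their renewal contract.

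**A numerical example.** Take their parameters $r=10^7$, $c=10^5$, $k=0$, $b=50$ and $1/\lambda=100$, and let $\delta=0.9$. Here $\delta^*\approx0.20$. All four contracts below coordinate; the figures are rounded.

| Contract | Wholesale price (millions) | OEM's share |
|---|---|---|
| No-shortage rule | 1.069 | 92.5% |
| Target rule, single price | 0.590 | 97.4% |
| Two tiers, break-even entry price | 0.343, then 0.601 | 99.3% |
| Two tiers, entry at unit cost | 0.100, then 0.612 | 100% |

In the last row, promotion has probability about $0.10$ per generation. Until then the supplier bears the cost of idle capacity, about 36 million per generation in expectation. If that is unacceptable, the OEM can apply Proposition 1 with $m_L=cx^*/S(x^*)$, so that he at least breaks even in expectation in every generation. This gives the third row.

### 4.5 Profit-maximizing contracts

When full extraction is impossible, the OEM may prefer a lower capacity and a lower rent. Define her *loss* as $\Pi^*/(1-\delta)$ minus her NPV. Let $L$ be the infimum of the loss over all contracts with margins in $[c,p]$, coordinating or not. Let $L_1$ be the infimum over those with a single price.

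**Proposition 5.** *Let demand be shifted exponential, with $\mu=b+1/\lambda$ and with $\sigma,u$ as in Proposition 3. Let $p\to\infty$ with the other parameters fixed.*

*(i) With a single price,*
$$L_1\sim\frac{2}{1-\delta}\sqrt{\frac{u\mu cp}{\lambda}}.$$
*For the no-shortage rule at its best price, the same formula holds with $\sigma$ in place of $u$.*

*(ii) With $\kappa=\min\{1,\ e\delta\lambda\mu/(1-\delta)\}$,*
$$L\to\frac{c}{\lambda(1-\delta)}\left(\frac1\kappa-1+\ln\kappa\right).$$
*Contracts with two prices attain this limit.*

For this demand, coordinating with one price thus costs the OEM an amount of order $p$, and optimizing one price costs order $\sqrt p$. With two prices her loss stays bounded, whatever the discount factor.

## 5 Extensions

### 5.1 Generation-dependent costs and correlated demand

Now let $p_t$, $c_t$, the range $[m_t^L,m_t^H]\subseteq[c_t,p_t]$ and the conditional distribution $F_t$ of $D_t$ depend measurably on $t$ and on past demands. Each generation satisfies the assumptions of §3.1, which define $\pi_t$ and $x_t^*$. We assume that $p_tx_t^*\le C\alpha^t$ for constants $C$ and $1\le\alpha<1/\delta$.

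Let $\mathbb E_t$ denote expectation given all demands and lotteries observed before $x_t$ is chosen, and put
$$H_t=\mathbb E_t\sum_{s\ge t}\delta^{s-t}\pi_s(x_s^*,m_s^H).$$
Call a margin $m$ *sufficient* in generation $t$ if
$$\pi_t(x,m)-\pi_t(x_t^*,m)\le\delta\,\mathbb E_t\big[H_{t+1}1_{\{D_t>x\}}\big]\quad\text{for all }x\in[0,x_t^*].\tag{6}$$

**Proposition 6.** *A coordinating contract exists if and only if $m_t^H$ is almost surely sufficient for every $t$. In that case, let $m_t^0$ be the least sufficient margin in $[m_t^L,m_t^H]$. The minimum rent is $U_1$, where $(U_t)$ is the unique solution, with $\alpha^{-t}U_t$ uniformly bounded, of*
$$U_t=\max\Big\{\pi_t(x_t^*,m_t^0)+\delta\,\mathbb E_tU_{t+1},\ \max_{0\le x\le x_t^*}\big(\pi_t(x,m_t^0)+\delta\,\mathbb E_t[U_{t+1}1_{\{D_t\le x\}}]\big)\Big\}.\tag{7}$$
*It is attained by a two-tier contract with targets $x_t^*$, margins $m_t^0$ and $m_t^H$, and suitable thresholds $\theta_t$.*

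This covers the growing base demand that Meijer et al. propose for future research.

**Corollary 1.** *Let $D_t=b_0\alpha^t+A_t$, with $b_0\ge0$, $1\le\alpha<1/\delta$ and i.i.d. $A_t\sim\mathrm{Exp}(\lambda)$. Let $c$ and $p$ be constant. With margins in $[c,p]$, the OEM can earn the entire first-best profit if and only if*
$$\frac{pe^{c/p-1}-c}{\lambda}\le\frac{\delta(p-c-c\ln\gamma)}{\lambda(1-\delta)}+\frac{\delta\alpha^2b_0(p-c)}{1-\alpha\delta}.$$

### 5.2 Privately observed demand

Return to i.i.d. generations. If only the OEM observes demand, she might reduce her order to avoid promoting the supplier. A promotion probability that rises gradually with deliveries removes this incentive.

**Proposition 7.** *Suppose that demand is IFRA and $\delta\ge1/2$. Suppose also that the OEM observes demand privately and may order any quantity. There is a contract with margins $c$ and $p$, depending only on deliveries and public lotteries, that has an equilibrium in which the supplier builds $x^*$, the OEM orders her true demand, and she earns $\Pi^*/(1-\delta)$.*

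## 6 Discussion and conclusion

We have determined the least rent needed to coordinate non-verifiable capacity with wholesale prices and renewal decisions. Part of the rent under the no-shortage rule comes from dismissing suppliers who invested correctly, and the target rule saves that part. The rest is unavoidable with a single price. When $\delta\ge\delta^*$, one earned price increase removes it.

The analysis has limitations. The two-tier contract requires commitment, because the OEM would like to replace a promoted supplier with a new one. It can also leave the supplier indifferent between capacities, and we resolve such ties in the OEM's favor. Our lower bounds assume that the OEM does not test capacity by ordering more than demand. Finally, for $\delta<\delta^*$ we have found the best coordinating contract exactly, but the profit-maximizing contract only asymptotically and for shifted exponential demand.

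## Appendix: Proofs

### Proof of Lemma 1

The ratio in (2) is jointly continuous because $\bar F(x)\ge c/p$ on $[0,x^*]$. It is nonincreasing in $m$ because $S(x)\le S(x^*)$. Its maximum $B$ inherits both properties.

Since $x^*$ maximizes $\pi(\cdot,p)$, we have $B(p)=0$. For $m<p$, the derivative of $\pi(\cdot,m)$ at $x^*$ is $c(m/p-1)<0$, so $B(m)>0$.

For shifted exponential demand, the ratio is nondecreasing on $[0,b]$ because $m\ge c$. At $x=x^*-s/\lambda$ with $0\le s\le\ln\gamma$, it equals
$$\frac{(ps+m)e^{-s}-m}{\lambda}.$$
This is maximized at $s=1-m/p$, which is feasible since $0\le1-m/p\le1-1/\gamma\le\ln\gamma$. Substitution gives the formula. ∎

### An incentive constraint for arbitrary contracts

We work in the setting of §5.1, which contains that of §4. Given a contract and an equilibrium, let
$$Y_t=\mathbb E_t\sum_{s\ge t}\delta^{s-t}\pi_s(x_s,m_s),$$
so that the rent is $\mathbb EY_1$. The sum is well defined because $\pi_s\le C\alpha^s$.

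**Lemma 2.** *Almost surely, $Y_t\ge0$ and*
$$\pi_t(x,m_t)-\pi_t(x_t,m_t)\le\delta\,\mathbb E_t\big[Y_{t+1}1_{\{D_t>x\}}\big]\quad\text{for all }x\in[0,x_t].\tag{8}$$

*Proof.* Let $v_t^i$ be the part of $Y_t$ earned by supplier $i$. Then $v_t^i\ge0$ almost surely. Otherwise he would gain by building nothing from $t$ onward on the event $\{v_t^i<0\}$. Since $Y_t=\sum_iv_t^i$, we get $0\le v_t^i\le Y_t$.

Fix a rational $a\in[0,1)$ and an event, known at time $t$, on which supplier $i$ is selected. On that event let him build $x=ax_t$. If $D_t\le x$, the public history is unchanged and he resumes his equilibrium plan. If $D_t>x$, he builds nothing thereafter. His conditional gain is
$$\pi_t(x,m_t)-\pi_t(x_t,m_t)-\delta\,\mathbb E_t\big[v_{t+1}^i1_{\{D_t>x\}}\big].$$
The event was arbitrary, so this gain is almost surely nonpositive when $i$ is selected. As $v_{t+1}^i\le Y_{t+1}$, inequality (8) holds for all rational $a$. Continuity of $F_t$ extends it to all $x\in[0,x_t]$. ∎

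### Proof of Propositions 1 and 6

We prove Proposition 6 and then specialize. Statements about random variables hold almost surely.

*Step 1: necessity.* The left side of (6) is continuous and nonincreasing in $m$. Hence the sufficient margins in $[m_t^L,m_t^H]$, if there are any, form an interval $[m_t^0,m_t^H]$.

Under a coordinating contract, $Y_{t+1}\le H_{t+1}$. By Lemma 2, the margin $m_t$ is sufficient. Thus $m_t^H$ is sufficient and $m_t\ge m_t^0$.

*Step 2: the recursion.* From now on assume that every $m_t^H$ is sufficient. Let $T$ be the operator given by the right side of (7). It acts on sequences $Z=(Z_t)$ of functions of past demands, with norm $\sup_t\alpha^{-t}\|Z_t\|_\infty$. Both $m_t^0$ and $TZ$ are measurable, because by continuity $x$ may be restricted to rational multiples of $x_t^*$.

For $x\le x_t^*$ we have $|\pi_t(x,m)|\le C\alpha^t$, so $H$ has finite norm and $T$ preserves finiteness of the norm. The operator is monotone and is a contraction with modulus $\alpha\delta$. Its unique fixed point is $U=\lim_nT^n0$. Taking $x=0$ in (7) shows that $U\ge0$.

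*Step 3: the lower bound.* Under a coordinating contract,
$$Y_t=\pi_t(x_t^*,m_t)+\delta\,\mathbb E_tY_{t+1}\ge\pi_t(x_t^*,m_t^0)+\delta\,\mathbb E_tY_{t+1}.$$
Combining the equality here with (8) and $m_t\ge m_t^0$ gives, for all $x\le x_t^*$,
$$Y_t\ge\pi_t(x,m_t^0)+\delta\,\mathbb E_t\big[Y_{t+1}1_{\{D_t\le x\}}\big].$$
Therefore $Y\ge Z$ implies $Y\ge TZ$. Starting from $Y\ge0$, we obtain $Y\ge U$. The rent is at least $U_1$.

*Step 4: the threshold.* Since $m_t^0$ is sufficient,
$$(TH)_t=\pi_t(x_t^*,m_t^0)+\delta\,\mathbb E_tH_{t+1}\le H_t.$$
Iterating gives $U\le H$, and hence $U=TU\le TH$. Together with (7), this yields
$$\pi_t(x_t^*,m_t^0)+\delta\,\mathbb E_tU_{t+1}\le U_t\le\pi_t(x_t^*,m_t^0)+\delta\,\mathbb E_tH_{t+1}.$$
As $F_t$ is continuous, there is a least $\theta_t\in[0,\infty]$ with
$$U_t=\pi_t(x_t^*,m_t^0)+\delta\,\mathbb E_t\big[U_{t+1}1_{\{D_t\le\theta_t\}}+H_{t+1}1_{\{D_t>\theta_t\}}\big].\tag{9}$$

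*Step 5: the supplier's response.* Consider the two-tier contract with these thresholds. Assign the supplier the value $U_t$ in the entry tier, $H_t$ after promotion, and zero after dismissal. Building $x_t^*$ attains these values, by (9) and the definition of $H_t$. We check that no other capacity does better.

A capacity $x>x_t^*$ leads to the same renewal and promotion decisions. It cannot raise current profit, because margins are at most $p_t$.

A capacity $x<x_t^*$ leads to dismissal exactly when $D_t>x$. There are three cases.

- After promotion, the deviation is unprofitable by (6) with $m=m_t^H$.
- In the entry tier with $x\le\theta_t$, he cannot be promoted in this generation. His payoff is $\pi_t(x,m_t^0)+\delta\,\mathbb E_t[U_{t+1}1_{\{D_t\le x\}}]$, which is at most $U_t$ by (7).
- In the entry tier with $x>\theta_t$, he forfeits $H_{t+1}$ whenever $D_t>x$. The deviation is unprofitable by (6) with $m=m_t^0$.

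The assigned values therefore satisfy the supplier's Bellman equation. They are $O(\alpha^t)$ and $\alpha\delta<1$, so iterating that equation bounds the payoff of every plan by the assigned value. Always building $x_t^*$ attains the bound. Under this plan nobody is dismissed, so the rent is $U_1$. This proves Proposition 6.

*Step 6: identical generations.* Take $\alpha=1$. Then $H_t=H$, and (6) reads $B(m)\le\delta H$. The operator $T$ maps constants to constants. On constants it is a maximum of affine maps with slopes in $[0,\delta]$, so its fixed point is the largest of their fixed points. This is (4). Finally, (9) becomes the stated equation for $\theta$. ∎

### Proof of Proposition 2

The right side of (5) is continuous and strictly increasing in $m$. It is negative at $c$, since $S(x^*)<x^*$, and positive at $p$. Lemma 1 now gives a unique root in $(c,p)$.

(i) Apply Proposition 1 with $m_L=m_H=m$. Its feasibility condition is $m\ge m^\circ$, and the two tiers coincide. The rent $\pi(x^*,m)/(1-\delta)$ is smallest at $m^\circ$, where it equals $B(m^\circ)/\delta>0$.

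(ii) We may assume $m<p$. Under the no-shortage rule the incumbent's value is $V=\pi(x^*,m)/(1-\delta F(x^*))\ge0$. A one-time deviation to $x\le x^*$ is unprofitable, so
$$\pi(x,m)-\pi(x^*,m)\le\delta V\big(F(x^*)-F(x)\big)\le\delta V\bar F(x).$$
Hence $0<B(m)\le\delta V$. Since $F(x^*)<1$, it follows that $B(m)<\delta\pi(x^*,m)/(1-\delta)$. Thus $m>m^\circ$.

(iii) With $v=m^\circ/p$, Lemma 1 turns (5) into $a_1v-a_2=e^{v-1}$. Then $y=v-a_2/a_1=e^{v-1}/a_1$ lies in $(0,1)$ and satisfies $ye^{-y}=e^{a_2/a_1-1}/a_1$. This gives the formula. ∎

### Proof of Proposition 3

Fix $v\in(0,1)$ and put $G(s)=\bar F(x^*-s)/\bar F(x^*)$. Then
$$\frac{B(vp)}{p}=\max_{0\le s\le x^*}\frac{s-v\int_0^sG(y)\,dy}{G(s)}.$$
The function $G$ is nondecreasing and at least one. The numerator is therefore concave and vanishes at zero, so once negative it stays negative.

As $p\to\infty$ we have $x^*\to\infty$. Since $\ln G(s)$ is the integral of the hazard rate over $[x^*-s,x^*]$, we get $G(s)\to e^{\eta s}$ for $s>0$. The convergence is uniform on bounded intervals if $\eta<\infty$.

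- If $0<\eta<\infty$, the numerator is eventually negative at a fixed large $s$. We may thus take the limit inside the maximum. The calculation in Lemma 1 gives $B(vp)/p\to(e^{v-1}-v)/\eta$.
- If $\eta=\infty$, the numerator is eventually negative at any fixed $\varepsilon>0$, and the maximum is then at most $\varepsilon$. Hence $B(vp)/p\to0$.
- If $\eta=0$, the ratio tends to $(1-v)s$ for each $s$. Hence $B(vp)/p\to\infty$.

The finite mean gives $cx^*/p=x^*\bar F(x^*)\to0$. So the right side of (5) at $m=vp$, divided by $p$, tends to $\delta v\mu/(1-\delta)$.

For $0<\eta<\infty$, the two limits agree exactly when $ve^{-v}=\sigma/e$, that is, at $v=u$. In all three cases, the limit of the left side of (5) divided by $p$ is the larger one for $v<u$ and the smaller one for $v>u$. Therefore $m^\circ/p\to u$. The OEM's share $(p-m^\circ)S(x^*)/\Pi^*$ tends to $1-u$. ∎

### Proof of Proposition 4

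(i) Rents are nonnegative and $x^*$ is the unique first-best capacity. So the OEM earns $\Pi^*/(1-\delta)$ exactly when the contract coordinates with zero rent.

We have $\pi(x,c)\le0$ for all $x$, whereas $\pi(x,m)>0$ for $m>c$ and small $x>0$. By (4), $U=0$ exactly when $m_0=c$, that is, when $B(c)\le\delta H$. This inequality also implies feasibility, since $B$ is nonincreasing. It rearranges to $m_H\ge\hat m$, and at $m_H=p$ it rearranges to $\delta\ge\delta^*$.

For $m_H=\hat m$ we have $\delta H=B(c)$. The equation for $\theta$ in Proposition 1 then gives the stated threshold.

(ii) Put $\lambda=\ln\gamma/x^*$. The IFRA property gives
$$\bar F(x)\ge e^{-\lambda x}\qquad(0\le x\le x^*).\tag{10}$$
Let $z=1-1/\gamma$, $\phi(z)=e^{-z}-1+z$ and $\psi(z)=z+(1-z)\ln(1-z)$. By (10) and Lemma 1,
$$B(c)=c\max_{x\le x^*}\frac{\int_x^{x^*}F(y)\,dy}{\bar F(x)}\le\frac p\lambda\phi(z),\qquad \Pi^*=\int_0^{x^*}(p\bar F(y)-c)\,dy\ge\frac p\lambda\psi(z).\tag{11}$$
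Both are equalities for exponential demand with $b=0$. Hence $\delta^*\le\phi/(\phi+\psi)=\delta_0(\gamma)$.

Moreover,
$$\frac{\phi(z)}{z^2}=\int_0^1(1-s)e^{-zs}\,ds,\qquad\frac{\psi(z)}{z^2}=\sum_{n\ge2}\frac{z^{n-2}}{n(n-1)}.$$
On $(0,1)$, the first decreases strictly from $1/2$ to $1/e$, and the second increases from $1/2$ to $1$. This proves the claim about $\delta_0$.

(iii) Here $\lambda$ is again the rate of $A$. We need $\frac{\delta}{1-\delta}\pi(x^*,m^\delta)>B(c)=\frac p\lambda\phi(z)$. By (1) and (3),
$$\pi(x^*,m^\delta)=\Pi^*\frac{1-\delta z}{1+\delta b\lambda},\qquad\Pi^*\ge(1+b\lambda)\frac p\lambda\psi(z).$$
The factor $\delta(1-\delta z)/(1-\delta)$ increases in $\delta$ and equals $1-z/2$ at $\delta=1/2$. It therefore suffices to show that $(1-z/2)\psi(z)>\phi(z)$.

The power series give
$$\psi(z)\ge\frac{z^2}2+\frac{z^3}6+\frac{z^4}{12},\qquad\phi(z)\le\frac{z^2}2-\frac{z^3}6+\frac{z^4}{24}.$$
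Thus $(1-z/2)\psi(z)-\phi(z)\ge z^3(2-z-z^2)/24>0$. ∎

### Proof of Proposition 5

For a capacity $y$, let $P=c/\bar F(y)$. If $y>b$, then $y$ is the first-best capacity when $p$ is replaced by $P$. Put $\ell(v)=1/v-1+\ln v$, which is nonnegative and decreases on $(0,1]$. Direct calculation gives
$$S(y)\le\mu-\frac{c}{\lambda P},\qquad\Pi^*-\pi(y,p)\ge\frac c\lambda\,\ell(P/p),\tag{12}$$
with equalities for $y\ge b$. Also, $\Pi^*=p\mu-O(\ln p)$.

Consider an equilibrium in which all $Y_t$ are at most a constant $\bar Y$, and let $P_t=c/\bar F(x_t)$. Lemma 2, together with Lemma 1 applied with $P_t$ in place of $p$, gives
$$P_t\le m_t\qquad\text{or}\qquad P_te^{m_t/P_t-1}\le m_t+\lambda\delta\bar Y.\tag{13}$$

(i) At a constant margin $m$ we may take $\bar Y=m\mu/(1-\delta)$. If $v=m/P_t<1$, then (13) gives $ve^{-v}\ge\sigma/e$, so $v\ge u$. Thus $P_t\le m/u$ in either case. By (12), the OEM's expected profit per generation is at most
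$$(p-m)\Big(\mu-\frac{cu}{\lambda m}\Big)\le p\mu-2\sqrt{\frac{u\mu cp}{\lambda}}+\frac c\lambda.$$

Conversely, let $P=\sqrt{cp/(\lambda u\mu)}$. The supplier's problem does not involve the retail price. By Proposition 2 and the proof of Proposition 3, applied with $P$ in place of $p$, a target rule induces the capacity $b+\ln(P/c)/\lambda$ at a margin $(u+o(1))P$. The OEM then earns $p\mu-(2+o(1))\sqrt{u\mu cp/\lambda}$ per generation. This proves the formula for $L_1$.

Under the no-shortage rule, (3) with $P$ in place of $p$ gives the margin $m$ that induces this capacity. This margin increases continuously from $c$ to infinity as $P$ does, and satisfies $m\ge\sigma P$ and $m\sim\sigma P$. The same two estimates therefore apply with $\sigma$ in place of $u$.

(ii) *Upper bound.* Let $H=\Pi^*/(1-\delta)$. Choose the largest $P\in(c,p]$ with
$$Pe^{c/P-1}-c\le\lambda\delta H.$$
The left side is zero at $P=c$, increases in $P$, and is asymptotic to $P/e$. Hence $P/p\to\kappa$.

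Put $y=b+\ln(P/c)/\lambda$. Lemma 1 gives
$$\pi(x,c)-\pi(y,c)\le\delta H\bar F(x)\qquad(0\le x\le y).\tag{14}$$
Taking $x=0$ shows that some $\theta$ satisfies $\delta H\bar F(\theta)=-\pi(y,c)$.

Use this threshold in a two-tier contract with margin $c$ and target $y$ before promotion, and margin $p$ and target $x^*$ afterwards. A promoted supplier builds $x^*$ and has value $H$. Assign value zero to the entry tier. His payoffs there are as follows.

- Building $y$ yields zero.
- Building $x>y$ yields $\pi(x,c)-\pi(y,c)\le0$.
- Building $x<y$ with $x\le\theta$ yields $\pi(x,c)\le0$.
- Building $x\in(\theta,y)$ yields at most zero by (14).

As in Step 5 above, building $y$ is optimal and the rent is zero. By (12), the loss is at most $c\,\ell(P/p)/(\lambda(1-\delta))$, which converges to the stated limit.

*Lower bound.* Losses are nonnegative, so assume $\kappa<1$. For each $p$, take a contract whose loss is within $1/p$ of $L$. These losses are bounded, by the upper bound.

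The OEM's expected profit in generation $t$ is at most $\mu(p-\mathbb Em_t)$. Hence $\sum_t\delta^{t-1}\mathbb Em_t=O(\ln p)$, and $m_t/p\to0$ in probability for each $t$.

With $\bar Y=p\mu/(1-\delta)$, both alternatives in (13) give $P_t/p\le\kappa+em_t/p$. It follows that $\liminf_{p\to\infty}\mathbb E\,\ell(P_t/p)\ge\ell(\kappa)$ for each $t$. Since the rent is nonnegative, (12) bounds the loss below by
$$\frac c\lambda\sum_{t\ge1}\delta^{t-1}\,\mathbb E\,\ell(P_t/p).$$
Fatou's lemma completes the proof. ∎

### Proof of Corollary 1

By Lemma 1, $B$ does not depend on the base demand. By (1), $H_t$ is deterministic, positive and nondecreasing in $t$. A margin $m$ is sufficient in generation $t$ exactly when $B(m)\le\delta H_{t+1}$, so $p$ is always sufficient. The stated inequality is $B(c)\le\delta H_2$.

If it holds, then $m_t^0=c$ for all $t$, and $U=0$ solves (7). If it fails, then $m_1^0>c$, and (7) with $U\ge0$ gives $U_1\ge\max_{x\le x_1^*}\pi_1(x,m_1^0)>0$. ∎

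### Proof of Proposition 7

Let $H=\Pi^*/(1-\delta)$ and
$$R(s)=\int_0^{\min\{s,x^*\}}\Big(\frac{c}{\bar F(y)}-c\Big)dy.$$
With $\lambda=\ln\gamma/x^*$, inequalities (10) and (11) and $\delta\ge1/2$ give
$$R(x^*)\le\frac c\lambda(\gamma-1-\ln\gamma)=\frac p\lambda\psi(z)\le\Pi^*\le\delta H.$$

The contract starts at margin $c$ and always renews. After a delivery of $s$ units, it promotes the supplier permanently to margin $p$ with probability $R(s)/(\delta H)$. Assign the supplier and the OEM the values $(0,H)$ before promotion and $(H,0)$ afterwards.

Suppose the OEM orders her demand. After promotion, $x^*$ is optimal for the supplier and gives him $H$. Before promotion, capacity $x$ gives him
$$\pi(x,c)+\mathbb ER(\min\{D,x\})=-c\int_0^xF(y)\,dy+c\int_0^{\min\{x,x^*\}}F(y)\,dy\le0,$$
with equality at $x^*$.

Now suppose the supplier builds $x^*$. Before promotion, taking delivery of $s\le x^*$ units gives the OEM
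$$r\min\{s,D\}-(k+c)s+\delta H-R(s).$$
Its slope is $p-c/\bar F(s)\ge0$ for $s<D$ and is negative for $s>D$. Ordering $D$ is therefore optimal, with expected value $\Pi^*+\delta H=H$. After promotion her current payoff is $r\min\{s,D\}-rs\le0$, and ordering $D$ attains zero.

The assigned values are bounded and satisfy both firms' Bellman equations, so these strategies form an equilibrium. ∎
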